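# Symmetry breaking and the number of self-correcting equilibria in Bush–Mosteller learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Slow reinforcement learners can linger for a very long time near a self-correcting equilibrium (SCE), an asymptotically stable critical point of their expected motion. We study SCEs of the Bush–Mosteller model in symmetric $m$-player two-action games with a common aspiration level. If this level does not exceed the maximin, all players who randomize at an SCE use the same strategy, and there are at most $(m+2)2^m$ SCEs. Above the maximin, identical learners can split into many groups. For every $m\ge 6$, the largest possible number of different non-pure strategies at an SCE is exactly $\lfloor m/2\rfloor+1$, except that it is $m/2$ when 4 divides $m$. The games attaining this maximum have at least $m!/2^{\lfloor m/2\rfloor}$ SCEs. No $m$-player two-action game, symmetric or not, has more than $(e\,m!+1)/2$.

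*JEL classification:* C73

*Keywords:* Reinforcement learning; Bush and Mosteller; Self-correcting equilibrium; Symmetry breaking; Maximin

## 1. Introduction

A reinforcement learner does more of what has met her aspirations and less of what has not. In a group of such learners the two tendencies can balance, holding play near a profile of mixed strategies. This paper asks how many such profiles a game can have, and how differently identical learners can behave at one of them.

Macy and Flache (2002) observed two kinds of attractor in simulations of the model of Bush and Mosteller (1955), henceforth the BM model. Izquierdo, Izquierdo, Gotts and Polhill (2007), henceforth IIGP, formalized them. Self-correcting equilibria (SCEs) describe the long run, in which slow learners follow their expected motion. Self-reinforcing equilibria (SREs) are pure profiles at which play can lock in, and they describe the ultralong run. IIGP analyze $2\times2$ games, and Izquierdo et al. (2008) develop the application to social dilemmas. For larger games, IIGP note that their transient approximation carries over, and they prove that the expected motion has at least one critical point.

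Two features of that analysis motivate ours. First, the long run of IIGP's leading example is a single SCE at which identical players behave identically. Second, their Propositions 2 and 3 treat aspirations below and above the maximin separately, but reach the same conclusion whenever an SRE exists. We determine how far this picture extends to symmetric two-action games with $m$ players and a common aspiration level:

- At or below the maximin, the players who randomize at an SCE all use the same strategy. The largest possible number of SCEs is $2^m$, up to a factor of order $m$.
- Above the maximin, they can use about $m/2$ different strategies. We find the exact maximum for every $m\ge6$.
- The largest possible number of SCEs is then $\exp(m\log m+O(m))$, although there are only $2^m$ outcomes.

When all stimuli are positive, the expected motion is the replicator dynamics (Börgers and Sarin, 1997; see also Sastry et al., 1994). Its asymptotically stable points are the strict Nash equilibria (Ritzberger and Weibull, 1995), so there are at most $2^{m-1}$ of them. Nash equilibria themselves can be factorially numerous (McKelvey and McLennan, 1997; Hertling and Vujic, 2024), but those counts do not concern stability. For experience-weighted attraction learning, Pangallo et al. (2022) classify fixed points in $2\times2$ games, and Sanders et al. (2018) report multiple fixed points in random many-player games. We know of no earlier BM system with more than $2^m$ SCEs, and of no earlier bound on the number of strategies used at one.

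Several ideas are borrowed. The argument that separates players with different probabilities resembles Hoeffding's (1956) treatment of symmetric multi-affine functions. The construction uses pole assignment from linear control (Wonham, 1967). The general upper bound combines a root count like McKelvey and McLennan's with index theory, as in Demichelis and Ritzberger (2003). Exponentially long sojourns near attractors are a familiar phenomenon (e.g., Pemantle and Skyrms, 2004).

## 2. The BM model

There are $m\ge2$ players, each with actions 0 and 1. Player $i$ has payoff function $u_i$, aspiration level $A_i$ and learning rate $l_i\in(0,1)$. Her stimulus at an outcome is $u_i-A_i$ divided by the maximum of $|u_i-A_i|$ over all outcomes, which we assume is positive.

Players choose independently. Suppose that player $i$ chose an action to which she assigned probability $p$, and received stimulus $s$. She replaces $p$ by
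$$p+l_is(1-p)\quad\text{if } s\ge0,\qquad\qquad p+l_isp\quad\text{if } s<0 .$$
The state is $x\in[0,1]^m$, where $x_i$ is the probability that $i$ chooses action 1.

A system is *symmetric* if all players have the same aspiration level $A$ and the same payoff $u(d,k)$ from choosing $d$ when $k$ others choose 1. Their learning rates may differ. If these also coincide, the learners are *identical*. The *maximin* is $\max_d\min_k u(d,k)$.

Let $s(d,k)$ be the corresponding stimulus, write $s^\pm=\max(\pm s,0)$, and put
$$a_k=s^+(1,k)-s^+(0,k),\qquad b_k=s^-(1,k),\qquad c_k=s^-(0,k).$$
Let $\pi_k(x_{-i})$ be the probability that exactly $k$ of $i$'s opponents choose 1. The expected one-step change in $x_i$ is
$$f_i(x)=l_i\sum_{k=0}^{m-1}\pi_k(x_{-i})\big[a_kx_i(1-x_i)-b_kx_i^2+c_k(1-x_i)^2\big].\tag{1}$$

## 3. Attractors and their levels

We use IIGP's definitions. An outcome is *mutually satisfactory* if every player's stimulus is positive, and an SRE is the pure profile that produces such an outcome. An SCE is an asymptotically stable critical point of $\dot x=f(x)$ on $[0,1]^m$, where $f$ is the expected one-step change. It is *linearly stable* if all eigenvalues of the Jacobian have negative real part. Our upper bounds cover all SCEs, including degenerate ones. The SCEs that we construct are linearly stable.

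The *levels* of a state are the distinct values in $(0,1)$ among its coordinates. A state with several levels breaks the symmetry between the players who randomize. With identical learners, every permutation of an SCE is again an SCE, so many levels mean many SCEs.

All proofs are in Appendix A.

## 4. Aspirations at or below the maximin

In this case one of the actions never produces a negative stimulus. We label it 1.

**Proposition 1.** *In a symmetric system whose aspiration level does not exceed the maximin:*

(i) *Every SCE has at most one level. If it has one, all players who do not randomize choose action 1.*

(ii) *There are at most $(m+2)2^m$ SCEs.*

The base 2 cannot be lowered. Let $A=0$, and pay everyone 2 if an even number of players choose 1, and 1 otherwise. Each of the $2^{m-1}$ even outcomes is then an SCE.

## 5. Aspirations above the maximin

Define
$$L(m)=\begin{cases}m/2&\text{if 4 divides } m,\\ \lfloor m/2\rfloor+1&\text{otherwise.}\end{cases}$$

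**Proposition 2.** *In any symmetric system, every SCE has at most $L(m)$ levels. If $m=2$, every completely mixed SCE has $x_1=x_2$.*

So the symmetry in IIGP's example is forced. For larger groups, the bound $L(m)$ cannot be improved. This is our main result.

**Proposition 3.** *For every $m\ge6$ there is a non-empty open set of symmetric games and aspiration levels with the following properties.*

(i) *The payoffs $u(0,1)$ and $u(1,2)$ are below $A$, and the other $2m-2$ payoffs are above $A$. In particular, $A$ exceeds the maximin.*

(ii) *For identical learners with any learning rate, there is a completely mixed, linearly stable SCE with exactly $L(m)$ levels, each used by one or two players.*

*Such a system has at least $m!/2^{\lfloor m/2\rfloor}$ completely mixed, linearly stable SCEs.*

With ten players the construction gives four pairs and two single players, and hence at least $226{,}800$ SCEs. At or below the maximin, no symmetric ten-player system has more than $12{,}288$.

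For a small illustration, take four identical learners with $A=0$ and the following payoffs.

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $u(1,k)$ | 89 | 12 | −8 | 1 |
| $u(0,k)$ | 1 | −8 | 10 | 12 |

All six permutations of $(\frac12,\frac12,\frac23,\frac23)$ are linearly stable SCEs.

The mechanism is as follows. Two players who share a level can drift apart or drift together. Leaving aside a correction due to negative stimuli, these two motions have opposite eigenvalues, so one of them is unstable. The correction has rank at most two. If only one action is ever punished, it is equivalent to a symmetric matrix of rank one, which can remove only one unstable direction. If both actions are punished, one pair of players can act as a regulator that stabilizes all the other pairs at once.

## 6. Long run and ultralong run

The SCEs of Proposition 3 matter for the stochastic process, although none of them is its final destination.

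**Proposition 4.** *Fix a game and aspiration level as in Proposition 3, played by identical learners with rate $l$.*

(i) *Let $U$ be a neighborhood of a completely mixed, linearly stable SCE. There are a smaller neighborhood $U'$ and constants $\eta,M>0$ such that, for every $l$ and every initial state in $U'$, the process leaves $U$ within $e^{\eta/l}$ steps with probability at most $Me^{-\eta/l}$.*

(ii) *For every $l$ and every initial state, the process converges to an SRE with probability 1.*

These systems therefore have factorially many possible long runs, and fewer than $2^m$ possible limits.

## 7. Extension to asymmetric games

Dropping symmetry can raise the number of SCEs in Proposition 3 by at most an exponential factor.

**Proposition 5.** *Every BM system with $m$ players and two actions each, with arbitrary payoffs, aspirations and learning rates, has at most*
$$\frac12\Big(1+\sum_{k=0}^m\frac{m!}{k!}\Big)<\frac{e\,m!+1}{2}$$
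*SCEs.*

**Corollary.** *For $m\ge6$, the largest number of SCEs of an $m$-player two-action system lies between $m!/2^{\lfloor m/2\rfloor}$ and $(e\,m!+1)/2$. The same holds if only identical learners in symmetric games are allowed.*

## 8. Conclusions

In IIGP's analysis, the maximin separates two cases with similar ultralong-run behavior. For the long run of symmetric two-action games it is a sharp boundary. At or below it, randomizing players must behave alike. Above it, two unsatisfactory payoffs can be enough to sort identical learners into about $m/2$ stable groups, in factorially many ways.

The maximal number of levels is determined exactly for $m\ge6$, but the maximal number of SCEs only up to a factor of order $2^{m/2}$. Our games are built for the purpose, and their SCEs may have small basins of attraction. We make no claim about how often the phenomenon arises in applications.

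## Appendix A. Proofs

**Notation.** Let $e_k$ be the $k$th elementary symmetric polynomial. Coefficients with index outside $\{0,\dots,m-1\}$ are zero. A matrix or polynomial is *stable* if all its eigenvalues or roots have negative real part. We use two standard facts: an SCE is an isolated critical point, and the Jacobian at a completely mixed SCE has no positive eigenvalue.

*Reduction to completely mixed states.* Consider a critical point of (1) at which $n\ge1$ players randomize and $h$ players have $x_i=1$. If some player has $x_i=0$, then $f_i=0$ forces $c_k=0$ for $h\le k\le h+n$. If some player has $x_i=1$, it forces $b_k=0$ for $h-1\le k\le h+n-1$.

Hence the face obtained by fixing the pure players is invariant. On it, the ODE has the form (1) with $n$ players and coefficients $a_{h+k},b_{h+k},c_{h+k}$. An SCE remains asymptotically stable on this face. So it suffices to study completely mixed critical points of (1), for any number of players, with arbitrary real $a_k$ and arbitrary $b_k,c_k\ge0$.

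*Odds.* Put $z_i=x_i/(1-x_i)$, $y_i=\log z_i$ and $\Pi=\prod_j(1+z_j)$. Since $\pi_k(x_{-i})=(1+z_i)e_k(z_{-i})/\Pi$, the ODE becomes
$$\dot y_i=\frac{l_i(1+z_i)}{\Pi}F_i(z),\qquad F_i(z)=\sum_k\Big(a_k-b_kz_i+\frac{c_k}{z_i}\Big)e_k(z_{-i}).$$
Define $B(z)=\sum_kb_ke_{k+1}(z)$ and $C(z)=\sum_kc_ke_k(z)$. Fix a point $z^*$, and put $B^*=B(z^*)$, $\Gamma^*=C(z^*)/e_m(z^*)$ and
$$\varphi_k=a_k-c_{k+1}+b_{k-1}-B^*\mathbf 1_{k=0}+\Gamma^*\mathbf 1_{k=m-1}.\tag{A.1}$$
Let $\Phi=\sum_k\varphi_ke_k$, a symmetric multi-affine function of $m-1$ variables. The identities $e_k(z)=e_k(z_{-i})+z_ie_{k-1}(z_{-i})$ and $e_m(z)=z_ie_{m-1}(z_{-i})$ give
$$F_i(z)=\Phi(z_{-i})-\big(B(z)-B^*\big)+\frac{C(z)-\Gamma^*e_m(z)}{z_i}.\tag{A.2}$$
Thus $z^*$ is critical if and only if $\Phi(z^*_{-i})=0$ for all $i$.

*Classes.* A *class* is a maximal set of players with the same value of $z_i^*$. Class $\mu$ has size $n_\mu$ and odds $z_\mu$. Classes of size one and two are *singletons* and *pairs*. Evaluating at $z^*$, define
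$$\beta_j=B-B|_{z_j=0},\qquad \gamma_j=C|_{z_j=0},\qquad K_{ij}=\beta_j+\gamma_j/z_i^*.$$
The numbers $\beta_j,\gamma_j$ are non-negative and constant on classes. If $z_i^*<z_j^*$, then $\beta_i\le\beta_j$ and $\gamma_i\ge\gamma_j$.

For distinct $i,j$ in class $\mu$, let $\lambda_\mu=z_j\,\partial\Phi(z_{-i})/\partial z_j$ at $z^*$. For a singleton, let $\lambda_\mu=0$. A class is *loose* if $\lambda_\mu=0$. Let $\Lambda_{ij}=\lambda_\mu$ if $i\ne j$ both belong to class $\mu$, and $\Lambda_{ij}=0$ otherwise.

**Lemma 1.** *At a critical point $z^*$, the Jacobian in the coordinates $y$ is $J=D(\Lambda-K)$, where $D=\operatorname{diag}\big(l_i(1+z_i^*)/\Pi\big)$. If there are two singletons $i,j$ and all other classes are pairs, then*
$$\det(K-\Lambda)=\Big(\frac1{z_i^*}-\frac1{z_j^*}\Big)(\gamma_i\beta_j-\gamma_j\beta_i)\prod_{\text{pairs }\mu}(-\lambda_\mu^2),\tag{A.3}$$
*provided that $\gamma_i\beta_j\neq\gamma_j\beta_i$.*

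**Proof.** For $i\ne j$ we can write $\Phi(z_{-i})=U+z_jV$ and $\Phi(z_{-j})=U+z_iV$, where $U,V$ depend only on the other coordinates. Both expressions vanish at $z^*$. If $z_i^*\ne z_j^*$, this forces $V=0$. So the first term of (A.2) has Jacobian $\Lambda$.

At $z^*$ we also have $z_j\partial_jB=\beta_j$, $z_j\partial_j(C-\Gamma^*e_m)=-\gamma_j$ and $C-\Gamma^*e_m=0$. The remaining terms therefore contribute $-K$.

The first two factors in (A.3) form the determinant of the block of $K$ on $\{i,j\}$. Since $K$ has rank at most two, the Schur complement of this block in $K$ is zero. Rows and columns $i,j$ of $\Lambda$ vanish, so the Schur complement in $K-\Lambda$ is the restriction of $-\Lambda$ to the pairs. Each pair contributes $-\lambda_\mu^2$ to its determinant. □

**Lemma 2.** *At an isolated critical point, the vectors $(\beta_\mu,\gamma_\mu)\in\mathbb R^2$ of the loose classes are linearly independent. In particular, there are at most two loose classes.*

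**Proof.** Let $I$ contain one player from each loose class. Let $z$ agree with $z^*$ outside $I$. We first show that $\Phi(z_{-i})=0$ for every $i$.

Define a linear functional $\Psi$ on polynomials of degree at most $m-1$ by $\Psi(t^{m-1-k})=\varphi_k$. Then $\Phi(v)=\Psi\big(\prod_j(t+v_j)\big)$. Put $Q(t)=\prod_j(t+z_j^*)$. Criticality says that $\Psi$ annihilates $Q/(t+z_\mu)$ for every class $\mu$. If $\mu$ is loose and $n_\mu\ge2$, then $\Psi$ also annihilates $Q/(t+z_\mu)^2$, because its value there is $\lambda_\mu/z_\mu$.

Now consider
$$\frac{\prod_{j\ne i}(t+z_j)}{Q(t)}=\frac1{t+z_i}\prod_{j\in I}\frac{t+z_j}{t+z_j^*}.$$
This rational function vanishes at infinity, and its poles are among the points $-z_\mu$. They are simple, except for a possible double pole when $i\notin I$ belongs to a loose class, which then has size at least two. By partial fractions, $\prod_{j\ne i}(t+z_j)$ is a linear combination of polynomials annihilated by $\Psi$. This proves the claim.

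By (A.2), every such $z$ with $B(z)=B^*$ and $C(z)-\Gamma^*e_m(z)=0$ is critical. These two equations are affine in the elementary symmetric functions of $(z_j)_{j\in I}$. Those functions are local coordinates, because the $z_j^*$ with $j\in I$ are distinct. The gradients of the two equations with respect to $(y_j)_{j\in I}$ are $(\beta_j)_{j\in I}$ and $(-\gamma_j)_{j\in I}$. If their rank were less than $|I|$, a curve of critical points would pass through $z^*$. □

**Proof of Proposition 1.** Here all $b_k$ vanish, so $\beta=0$. Take an SCE at which someone randomizes, and pass to its face.

Suppose that all $c_k$ vanish on this face. Then $K=0$, and no class is loose by Lemma 2. So $J=D\Lambda$ is similar to a non-zero symmetric matrix with zero trace. It has a positive eigenvalue, which is impossible. Hence some $c_k$ is positive on the face. It follows that no player has $x_i=0$, and that every $\gamma_j$ is positive.

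Let $\Omega=\operatorname{diag}(z_i^*\gamma_i)$, which is constant on classes. Then
$$J=D\Omega^{-1}H,\qquad H=\Omega\Lambda-\gamma\gamma^{\mathsf T},$$
and $H$ is symmetric. Suppose that there are at least two classes. By Lemma 2 at most one is loose, so some class supports a vector $v$ with $v^{\mathsf T}\Omega\Lambda v>0$. Choose a player $j$ in another class, and change the $j$th coordinate of $v$ so that $\gamma^{\mathsf T}v=0$. This leaves $v^{\mathsf T}\Omega\Lambda v$ unchanged, so now $v^{\mathsf T}Hv>0$. By Sylvester's law of inertia, $J$ has a positive eigenvalue. This contradiction proves (i).

For (ii), there are at most $2^m$ pure SCEs. Any other SCE is determined by its set of randomizing players and their common probability. For a given set, this probability is an isolated root of a polynomial of degree at most $m+1$. The total is at most $2^m+(m+1)2^m$. □

**Proof of Proposition 2.** Since $L$ is non-decreasing, we may assume that the SCE is completely mixed. Singletons are loose, so there are at most two of them. Hence there are at most $\lfloor m/2\rfloor+1$ classes.

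Suppose that 4 divides $m$ and that there are $m/2+1$ classes. They must be two singletons $i,j$, say with $z_i^*<z_j^*$, and $m/2-1$ pairs. No pair is loose, by Lemma 2. The monotonicity of $\beta$ and $\gamma$ gives $\gamma_i\beta_j-\gamma_j\beta_i\ge0$, and Lemma 2 makes this inequality strict. The number of pairs is odd, so (A.3) gives $\det(-J)<0$. Then $J$ has a positive eigenvalue, a contradiction.

Finally, let $m=2$ and $z_1^*\ne z_2^*$. The affine function $\Phi$ has two zeros, so it vanishes identically. By (A.1), $a_0=B^*+c_1$ and $a_1=-\Gamma^*-b_0$. Lemma 2 implies $B^*,\Gamma^*>0$. Thus $a_0>0$ and $a_1<0$, which means that $s(1,0)>0$ and $s(0,1)>0$. Hence $b_0=c_1=0$, so that $B=b_1z_1z_2$ and $C=c_0$. But then $(\beta_1,\gamma_1)=(\beta_2,\gamma_2)$, contradicting Lemma 2. □

The next two lemmas provide the construction. From now on the learners are identical, all classes are singletons or pairs, and
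$$B=b_2e_3,\qquad C=c_1e_1,\qquad b_2,c_1>0.$$
Consequently,
$$\beta_j=b_2z_j^*e_2(z^*_{-j}),\qquad \gamma_j=c_1e_1(z^*_{-j}).\tag{A.4}$$

**Lemma 3.** *Let $m\ge4$. Prescribe $z^*$, $b_2$, $c_1$, and a number $\lambda_\mu>0$ for each pair. For each pair put*
$$w_\mu=\lambda_\mu\Big/\prod_{j\notin\mu}\big(1-z_j^*/z_\mu\big).$$
*Suppose that $\sum_\mu w_\mu/z_\mu>0$ and $\sum_\mu w_\mu/z_\mu^2>0$. Then there is a symmetric game satisfying Proposition 3(i) in which $z^*$ is critical, with Jacobian a positive multiple of $\operatorname{diag}(1+z_i^*)(\Lambda-K)$.*

**Proof.** Set
$$\Phi(v)=-\sum_{\text{pairs }\mu}w_\mu\prod_{j=1}^{m-1}(1-v_j/z_\mu).$$
After any one player is removed, every pair still has a member left. So $\Phi(z^*_{-i})=0$ for all $i$. Differentiation gives the prescribed $\lambda_\mu$, because the terms belonging to other pairs vanish to second order.

Define the $a_k$ by (A.1), with all $b_k,c_k$ other than $b_2,c_1$ equal to zero. Since $m\ge4$,
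$$a_1=\varphi_1=\sum_\mu w_\mu/z_\mu>0,\qquad a_2=\varphi_2=-\sum_\mu w_\mu/z_\mu^2<0.$$
Take $A=0$ and
$$\big(u(1,k),u(0,k)\big)=\begin{cases}(a_1,\,-c_1)&k=1,\\(-b_2,\,-a_2)&k=2,\\(1+a_k^+,\,1+a_k^-)&\text{otherwise.}\end{cases}$$
These payoffs have the required signs. They yield the chosen $a_k,b_k,c_k$, all divided by $\max|u|$. Lemma 1 gives the Jacobian. □

Put $\rho_\mu=(1+z_\mu)\lambda_\mu$. The matrix $\operatorname{diag}(1+z_i^*)(\Lambda-K)$ has eigenvalue $-\rho_\mu$ on the difference of the two coordinates of pair $\mu$. On the complementary space of vectors that are constant on classes, it acts as
$$R_{\mu\nu}=\rho_\mu\mathbf 1_{\mu=\nu}-n_\nu(1+z_\mu)\big(\beta_\nu+\gamma_\nu/z_\mu\big).\tag{A.5}$$
Formulas (A.4) and (A.5) define $R$ as a continuous function of the $z_\mu$ and $\rho_\mu$, even when some of the $z_\mu$ coincide. We use this when perturbing.

**Lemma 4.** *Let $m\ge4$ and $n_0=2$, and let $n_1,\dots,n_q\in\{1,2\}$ have sum $m-2$. Let $\rho_1,\dots,\rho_q\ge0$ be distinct, and let $P$ be a stable monic real polynomial of degree $q$. For $1\le\mu\le q$ define*
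$$r_\mu=\frac{P(\rho_\mu)}{\prod_{\nu\ne\mu,\ \nu\ge1}(\rho_\mu-\rho_\nu)},\qquad \tau_\mu=\rho_\mu-\frac{(m-1)r_\mu}{n_\mu}.$$
*Then there are positive numbers $\kappa,T,\rho_0,b_2,c_1$ such that $R$ is stable when $z_0=T^2$ and $z_\mu=T(\kappa+\tau_\mu)>0$ for $\mu\geq 1$.*

**Proof.** Sums and products in this proof run over $1,\dots,q$. Put $\zeta_\mu=\kappa+\tau_\mu$, $Z=\sum n_\mu\zeta_\mu$ and $\rho_0=2Z-\kappa$. Fix $\kappa$ so large that all these numbers are positive. For a constant $g>0$ to be chosen, set
$$c_1=\frac g{2T^2},\qquad b_2=T^{-7}.$$
As $T\to\infty$, (A.4) gives
$$\gamma_\mu\to g,\qquad\gamma_0\to g/2,\qquad T^2\beta_\mu\to\zeta_\mu,\qquad T^2\beta_0\to Z\qquad(\mu\ge1).$$
Write $S=v_0+\sum n_\mu v_\mu$. By (A.5), $R$ converges to the matrix of the linear system
$$\dot v_\mu=\rho_\mu v_\mu-gS\quad(\mu\ge1),\qquad \dot v_0=-\kappa v_0-\sum n_\mu\zeta_\mu v_\mu-gS.$$
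Replace the coordinate $v_0$ by $S$. Since $n_\mu(\rho_\mu+\kappa-\zeta_\mu)=(m-1)r_\mu$, we obtain
$$\dot S=-\big(\kappa+(m-1)g\big)S+(m-1)\sum r_\mu v_\mu .$$
Let $\Delta(t)=\prod(t-\rho_\mu)$. Partial fractions give $P/\Delta=1+\sum r_\mu/(t-\rho_\mu)$. The characteristic polynomial of the limiting system is therefore
$$\Delta(t)\Big[t+\kappa+(m-1)g+(m-1)g\sum\frac{r_\mu}{t-\rho_\mu}\Big]=(t+\kappa)\Delta(t)+(m-1)g\,P(t).$$
As $g\to\infty$, $q$ of its roots converge to the roots of $P$. The sum of all its roots is $-(m-1)g+O(1)$, so the real part of the remaining root tends to $-\infty$. Fix $g$ so that the polynomial is stable, and then take $T$ large. □

**Proof of Proposition 3.** We find data for which $\operatorname{diag}(1+z_i^*)(\Lambda-K)$ is stable and Lemma 3 applies. Note that $w_\mu>0$ exactly when an even number of singletons have odds greater than $z_\mu$.

*Case 1: 4 divides $m$.* Apply Lemma 4 with $q=(m-2)/2$, all $n_\mu=2$, $\rho_\mu=\mu$ and $P=(t+1)^q$. Perturb the odds so that they are distinct and $R$ remains stable. The other eigenvalues $-\rho_0,\dots,-\rho_q$ are negative. There are no singletons, so all $w_\mu$ are positive. The number of levels is $q+1=m/2$.

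*Case 2: $m\equiv2\pmod4$.* Proceed as in Case 1, but with $\rho_\mu=\mu-1$ for $\mu\ge1$. Since $\rho_1=0$, the full matrix has a simple eigenvalue 0, and its other eigenvalues have negative real part.

Split class 1 into two singletons $i,j$ with odds $z_1$ and $z_1+\varepsilon$, keeping the other data fixed. The full matrix varies continuously with $\varepsilon$. For small $\varepsilon>0$, it has $m-1$ eigenvalues with negative real part and one real eigenvalue near 0.

By (A.4), $\gamma_i>\gamma_j>0$ and $\beta_j\ge\beta_i>0$. There are now $q=(m-2)/2$ pairs, an even number. So the determinant (A.3) is positive, and the remaining eigenvalue is negative. No pair lies between the two singletons, so all $w_\mu$ are positive. The number of levels is $q+2=m/2+1$.

*Case 3: $m$ odd.* Let $q=(m-1)/2\ge3$, $n_1=1$, and $n_\mu=2$ otherwise. Take
$$0=\rho_1<\rho_2=1<\rho_3\le2<\rho_4<\dots<\rho_q,\qquad P=(t+\theta)^q,\quad\theta>0.$$
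We first arrange that $\tau_3=\tau_1$. Direct computation gives
$$\tau_3-\tau_1=\rho_3+(m-1)r_1\Big(1-\frac{r_3}{2r_1}\Big),\qquad \frac{r_3}{r_1}=\frac{P(\rho_3)}{P(0)}\cdot\frac1{\rho_3-1}\prod_{\nu\ge4}\frac{\rho_\nu}{\rho_\nu-\rho_3}.$$
Start with $\rho_3=2$, and choose $\rho_4,\dots,\rho_q$ so large that the last product is less than $3/2$. As $\theta\to\infty$, we have $P(\rho_3)/P(0)\to1$ and $|r_1|\to\infty$. So we can fix $\theta$ such that $\tau_3-\tau_1$ has the sign of $r_1$.

Now let $\rho_3$ decrease to 1. Then $r_1$ keeps its sign and stays away from 0, while $r_3/r_1\to+\infty$. Thus $\tau_3-\tau_1$ changes sign, and it vanishes for some $\rho_3\in(1,2)$.

For this value, Lemma 4 gives a stable $R$ with $z_3=z_1$. Perturb the other odds so that they differ from one another and from $z_1$. Then set $z_3=z_1+\varepsilon$. As $\varepsilon\downarrow0$, $R$ remains stable, $w_3\to+\infty$, and the other $w_\mu$ remain bounded. So Lemma 3 applies for small $\varepsilon$. Every pair has $\rho_\mu>0$, so the full matrix is stable. The number of levels is $q+1=\lfloor m/2\rfloor+1$.

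In every case we obtain a linearly stable SCE with $L(m)$ levels. The common learning rate only rescales time. By the implicit function theorem, the SCE persists under small changes of $u$ and $A$, and its distinct levels stay distinct. The members of each pair stay equal, by symmetry and local uniqueness. Finally, a state with $p\le\lfloor m/2\rfloor$ pairs and otherwise only singletons has $m!/2^p$ distinct permutations. □

**The example in Section 5.** This is the game of Lemma 3 with $z^*=(1,1,2,2)$, $b_2=c_1=8$, and both weights $w_\mu$ equal to 8. The two values of $\lambda_\mu$ are 8 and 2. The matrix $-R$ is a positive diagonal matrix times
$$\begin{pmatrix}100&112\\84&95\end{pmatrix},$$
which has positive diagonal and determinant 92. Hence $R$ is stable.

**Proof of Proposition 4.** (i) Write $f=l\bar f$, where $\bar f$ does not depend on $l$. By linear stability, there is a positive definite quadratic form $V$, centered at the SCE, such that $\nabla V\cdot\bar f\le-\alpha V$ on a set $\{V<\delta\}\subset U$, for some $\alpha,\delta>0$.

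Let $\xi$ be the step taken from a state $x$ in this set. Since $|\xi|\le l\sqrt m$, there is a constant $M_1$ with
$$V(x+\xi)\le V+\nabla V\cdot\xi+M_1l^2,\qquad|\nabla V\cdot\xi|\le M_1l\sqrt V.$$
With $\chi=\alpha/M_1^2$, Hoeffding's lemma gives
$$\mathrm E\,e^{\chi V(x+\xi)/l}\le\exp\big(\chi V/l-\chi\alpha V/2+\chi M_1l\big).$$
If $V\ge2M_1l/\alpha$, the right side is at most $e^{\chi V/l}$. Otherwise it is at most a constant $M_2$. So until the process leaves $\{V<\delta\}$, the expectation of $e^{\chi V/l}$ grows by at most $M_2$ per step.

Take $U'=\{V<\delta/2\}$. By Markov's inequality, the probability of leaving within $N$ steps is at most $(e^{\chi\delta/(2l)}+M_2N)e^{-\chi\delta/l}$. Take $\eta=\chi\delta/2$ and $M=1+M_2$.

(ii) An outcome is mutually satisfactory unless exactly one or exactly three players choose 1. Let $\sigma>0$ be the smallest absolute stimulus.

From any state, with probability at least $2^{-m}$, every player chooses her more likely action, with ties broken in any fixed way. Suppose that this outcome leaves some player dissatisfied. In the next step she switches with probability at least $l\sigma/2$, and each other player repeats his action with probability at least $(1-l)/2$. The resulting outcome is mutually satisfactory.

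Once a mutually satisfactory outcome occurs, it is repeated forever with probability at least $\prod_{t\ge1}\big(1-(1-l\sigma)^t\big)^m>0$. This is the kind of infinite run used by IIGP. The probability of converging to an SRE is therefore bounded away from 0, uniformly in the initial state. By Lévy's zero–one law, it equals 1. □

**Proof of Proposition 5.** The expected next state $W(x)=x+f(x)$ maps $X=[0,1]^m$ into itself. Its $i$th component has degree at most 2 in $x_i$ and at most 1 in each other variable. We use the fixed point index on $X$ (Granas and Dugundji, 2003).

Let $x^*$ be an SCE. Let $U$ be the intersection of $X$ with a small open ball around $x^*$, such that $\bar U$ lies in the basin of attraction. For $t>0$, the time-$t$ map of the flow has no fixed point on the relative boundary of $U$, so its index on $U$ does not depend on $t$. For large $t$ it maps $\bar U$ into the convex set $U$, so this index is 1.

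For small $t$, the time-$t$ map equals $x+tf(x)+O(t^2)$. The straight-line homotopy to $x+tf(x)$ therefore has no fixed point on the boundary. Increasing $t$ to 1 in $x+tf(x)$ shows that $W$ has index 1 on $U$.

Take any finite collection of SCEs, with disjoint neighborhoods of this kind. Let $W_\varepsilon=(1-\varepsilon)W+\varepsilon p$, with $p$ in the interior of $X$. For small $\varepsilon>0$, the index on each neighborhood is still 1. All fixed points of $W_\varepsilon$ in $X$ are interior. By Sard's theorem we can choose $p$ so that they are all non-singular. Their indices are then $\pm1$ and sum to 1.

The multihomogeneous Bézout theorem (Morgan and Sommese, 1987) applies to $m$ polynomial equations in $m$ variables. It bounds the number of isolated solutions by the permanent of the matrix whose $(i,j)$ entry bounds the degree of equation $i$ in $x_j$. Here that matrix has 2 on the diagonal and 1 elsewhere, and its permanent is
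$$\sum_{k=0}^m\binom mk(m-k)!=\sum_{k=0}^m\frac{m!}{k!}.$$
So at most $\frac12\big(1+\sum_km!/k!\big)$ fixed points have index $+1$. Each of the chosen neighborhoods contains at least one of them. □
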